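# A Short Proof of the Integer Programming Characterization of Planar Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutzel and Weiskircher constructed, by recursion over the SPQR-tree, an integer linear program whose feasible solutions correspond to the combinatorial embeddings of a biconnected planar graph. We give a short proof of their theorem.

We show that the faces of an embedding are exactly the cycles all of whose projections to the split graphs are faces. Nonnegativity then determines a solution from its projections. The proof does not assume that SPQR-trees represent all embeddings. It also shows that two of the three families of constraints can be deleted without changing the integer solutions.

## 1 Introduction

A crossing-free drawing of a graph orders the edges cyclically around each vertex, and these orders form a *combinatorial embedding*. For a biconnected graph, the embedding can equally be given by its set of directed face cycles. To optimize over embeddings, one can therefore introduce a binary variable for each possible face cycle and look for linear constraints that single out the embeddings.

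Mutzel and Weiskircher [6] found such constraints using the SPQR-trees of Di Battista and Tamassia [2]. They later adapted their integer linear program (ILP) to vertices of high degree [7] and applied it to bend minimization [8]; see also [9]. Da Lozzo and Rutter [1] studied the complexity of realizing as many given cycles as possible as faces.

The correctness proof in [6] has three parts. The first assembles embeddings geometrically, by inserting drawings confined to ellipses into a straight-line drawing. The second verifies the constraints, starting from the validity of the *choice constraints*. The third recovers an embedding from a solution. It settles the local cycles, counts the global cycles with the *center graph constraint*, and then compares global cycles path by path.

In this paper, one face-tracing argument replaces the geometric assembly and yields an explicit list of the faces. With this list, the second and third parts both reduce to Lemma 3, whose proof takes a few lines. The choice constraints and the center graph constraint hold automatically and are never used to recover an embedding. We know of no earlier proof that dispenses with them. Our detailed comparison is with [6]; we have not checked the later presentations [7, 8, 9] line by line.

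Several ingredients are known. The program, the induction over split graphs and the projected vectors $x^i$ come from [6]. Composing embeddings along split edges is classical [2], and Lemma 1 is folklore (compare [3]). We prove both here. Projections of cycles to skeletons are used in [1]. Our *join* is modeled on the natural join of relational databases, and Lemma 3 is a variant of the fact that a probability distribution whose marginals are point masses is itself a point mass.

Section 2 collects the background, Section 3 defines the program, and Section 4 proves the theorem.

## 2 Embeddings and SPQR-trees

Graphs may have parallel edges but no loops. Throughout, $G$ is biconnected and planar. It has at least three edges, since otherwise its SPQR-tree has no inner node and no program is defined. The two orientations of an edge are its *darts*. A *cycle* is simple and directed, and uses no edge twice.

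A *rotation system* specifies a cyclic order of the edges at each vertex. Its *faces* are the closed walks traced by the following rule: after entering a vertex along an edge, leave along the next edge in the cyclic order. Every dart lies on exactly one face, and the faces determine the rotation system. An *embedding* is the clockwise rotation system of a planar drawing. We identify it with its set of faces.

We use the Jordan curve theorem and two textbook facts [5]:

- **Euler's criterion.** A rotation system of a connected graph with $n$ vertices, $m$ edges and $f$ faces is an embedding if and only if $n-m+f=2$.
- Every face of an embedding of a biconnected graph is a cycle.

We need the SPQR-tree only as a decomposition of the abstract graph [2, 4]. Its leaves (Q-nodes) correspond to the edges of $G$. Each inner node has a *skeleton*, which is a polygon with at least three edges (S-node), a bundle of at least three parallel edges (P-node), or a simple triconnected graph (R-node). No two S-nodes and no two P-nodes are adjacent.

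A tree edge between inner nodes pairs an edge of one skeleton with an edge of the other. Gluing the skeletons along these pairs and deleting the paired edges gives $G$. Any subtree of inner nodes gives a biconnected planar graph in the same way, and forms the inner part of that graph's SPQR-tree.

Thus a tree edge between inner nodes divides $G$ into two edge-disjoint subgraphs, its *sides*. They share exactly two vertices $u,v$, the *poles*. Each side $K$ becomes biconnected when an edge $uv$ is added, so

$$K,\quad K-u \quad\text{and}\quad K-v \quad\text{are connected.} \tag{1}$$

## 3 The recursive integer linear program

### 3.1 Intuition

The program for $G$ is assembled from programs for smaller graphs, in which parts of $G$ are replaced by single edges. Cycles of $G$ project to cycles of these graphs. Adding up the variables with a common projection turns a vector for $G$ into a vector for each smaller graph. Every constraint of [6] is a condition on these projected vectors, and we write the program in that form.

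### 3.2 Splitting and projecting

Suppose that the tree has more than one inner node, and choose a P- or R-node $\mu$. Its skeleton is the *center graph* $G_0$. Let $e_1,\dots,e_k$ be the *split edges*, that is, the edges of $G_0$ that correspond to inner neighbors of $\mu$. Let $H_i$ be the side away from $\mu$ of the tree edge for $e_i$, and put $G_i=H_i+e_i$.

The graph $G$ arises from $G_0$ by replacing each $e_i$ with $H_i$. Each of the *split graphs* $G_0,\dots,G_k$ has fewer inner nodes in its tree than $G$. We write $n_i$ and $m_i$ for the numbers of vertices and edges of $G_i$.

A cycle $c$ of $G$ can enter or leave $H_i$ only at the poles. This leaves two cases, in which we define the *projections* of $c$.

1. The cycle lies in some $H_i$. Its only projection is $\pi_i(c)=c$.
2. The cycle traverses each $H_i$ whose edges it uses in a single path $P_i$ between the poles. For these $i$, the cycle $\pi_i(c)$ is $P_i$ closed up by $e_i$. The cycle $\pi_0(c)$ is obtained from $c$ by replacing every $P_i$ with $e_i$.

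Every cycle has at least one projection, and $\pi_i(c)$, when defined, is a cycle of $G_i$.

For a cycle $d$ of $G_i$, the set $\pi_i^{-1}(d)$ consists of the cycles obtained by replacing each split edge of $d$ with a path through the part of $G$ that it stands for. This is the set $R(d)$ of [6]. There, a cycle of $G$ is called *local* if it is also a cycle of some $G_i$, and *global* otherwise. A local cycle is its own sole projection.

### 3.3 The program for one inner node

The program has a binary variable $x_c$ for each cycle $c$ in a set $X$. For $\Pi\subseteq X$, let $\chi_\Pi\in\{0,1\}^X$ be its incidence vector.

If the tree has one inner node, $X$ is the set of cycles that are a face of some embedding. The constraints describe the convex hull of the incidence vectors of the embeddings.

### 3.4 The program for several inner nodes

Split $G$ as in Section 3.2, and let $X_i$ be the set of cycles that have a variable in the program for $G_i$. Put

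$$X=\{c:\ \pi_i(c)\in X_i \text{ whenever } \pi_i(c) \text{ is defined}\}.$$

This combines the rules of [6] for local and global cycles. For $x\in\mathbb R^X$, define $x^i\in\mathbb R^{X_i}$ by

$$x^i_d=\sum_{c\in X:\ \pi_i(c)=d}x_c .$$

There are three families of constraints.

- **Lifted constraints:** for each $i$, the vector $x^i$ satisfies the constraints of the program for $G_i$.
- **Choice constraints:** $x^i_d\le 1$ for all $i$ and all $d\in X_i$ with $|\pi_i^{-1}(d)|>1$.
- **Center graph constraint:** $\sum_{d\in X_0}x^0_d=m_0-n_0+2$.

In [6], the last sum is written as the sum of $x_c$ over the global cycles and the local cycles of $G_0$. These are precisely the cycles on which $\pi_0$ is defined, so the two sums agree.

The *reduced program* is obtained by omitting the choice constraints and the center graph constraint at every level of the recursion, and allowing the variables to be arbitrary nonnegative integers.

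## 4 The theorem and its proof

**Theorem 1** *Let $G$ be a biconnected planar graph with at least three edges, and construct its program with any choice of splitting nodes. Then $X$ is the set of cycles that are a face of some embedding of $G$, and $\Pi\mapsto\chi_\Pi$ is a bijection from the embeddings of $G$ to the feasible solutions. The reduced program has the same feasible solutions.*

The proof uses three lemmas. The first two describe the faces of $G$, and the third translates this description to vectors.

**Lemma 1** *In every embedding of $G$, the edges of a side are consecutive around each of its poles.*

**Proof:** Consider a tree edge with sides $A,B$ and poles $u,v$. One of its ends, say the one belonging to $A$, is not a P-node. The skeleton of that node stays connected when $u$ and $v$ are deleted. Apart from the paired edge $uv$, each of its edges can be written $st$ with $t\notin\{u,v\}$. In $A$, such an edge is either kept or replaced by a side $K$, where $K$ and $K-s$ are connected by (1). Hence $A-\{u,v\}$ is connected, and no edge of $A$ joins $u$ to $v$.

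Any two edges $a,a'$ of $A$ at $u$ therefore lie on a cycle $C$ in $A-v$. The graph $B-u$ is connected and disjoint from $C$, so in a planar drawing it lies in one of the two regions bounded by $C$. All edges of $B$ at $u$ lead into that region. Thus $a$ and $a'$ never separate two edges of $B$ in the cyclic order at $u$, and so both sides are consecutive at $u$. The same argument applies to $v$. ■

For the next two lemmas, fix a split as in Section 3.2. The *join* of embeddings $\Pi_0,\dots,\Pi_k$ of $G_0,\dots,G_k$ is the following set of cycles of $G$:

$$\Pi=\{c:\ \pi_i(c)\in \Pi_i \text{ whenever } \pi_i(c) \text{ is defined}\}.$$

**Lemma 2** *The embeddings of $G$ are exactly the joins. If $\Pi$ is the join of $\Pi_0,\dots,\Pi_k$, then for every $i$ and every $d\in\Pi_i$ there is exactly one $c\in\Pi$ with $\pi_i(c)=d$.*

**Proof:** *The members of a join.* Consider a dart of $e_i$, from $u$ to $v$. Exactly one face of $\Pi_i$ contains the opposite dart. The rest of that face is a path from $u$ to $v$ in $H_i$, which we call the *detour* of the given dart. By the two cases in the definition of projections, $\Pi$ consists of

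- (a) the faces of $\Pi_i$ that avoid $e_i$, for $i\ge1$;
- (b) the faces of $\Pi_0$, with each dart of a split edge replaced by its detour.

A face of $\Pi_0$, or a face of $\Pi_i$ avoiding $e_i$, is the projection of just the cycle that it contributes to this list. A face of $\Pi_i$, $i\geq 1$, through a dart of $e_i$ is the projection of just the cycle contributed by the unique face of $\Pi_0$ through the opposite dart. This proves the second assertion.

*Every join is an embedding.* Define a rotation system $\rho$ of $G$ as follows. A vertex of $H_i$ other than a pole keeps its order from $\Pi_i$. At a vertex $w$ of $G_0$, take the order from $\Pi_0$ and replace each incident split edge $e_i$ by the list $a_1,\dots,a_r$, where $(e_i,a_1,\dots,a_r)$ is the order at $w$ in $\Pi_i$.

If one edge of $H_i$ follows another at a vertex in $\Pi_i$, it still does so in $\rho$. Hence face tracing in $\rho$ follows the cycles (a) and runs along the detours. The detour of $e_i$ that leaves $w$ starts with $a_1$, and the one that arrives at $w$ ends with $a_r$. So wherever a face of $\Pi_0$ passes from one dart to the next, face tracing in $\rho$ passes from the end of the first dart's replacement to the start of the second's. (A dart of a non-split edge is its own replacement.) Hence the cycles (b) are also faces of $\rho$. The cycles (a) and (b) cover all darts of $G$, so $\rho$ has no other faces.

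Put $f_i=|\Pi_i|$. For $i\ge1$, exactly two faces of $\Pi_i$ use $e_i$. The numbers of vertices, edges and faces of $\rho$ are therefore

$$n=n_0+\sum_{i\ge1}(n_i-2),\qquad m=m_0+\sum_{i\ge1}(m_i-2),\qquad f=f_0+\sum_{i\ge1}(f_i-2).$$

Since $n_i-m_i+f_i=2$ for all $i$, we get $n-m+f=2$. Thus $\rho$ is an embedding with face set $\Pi$.

*Every embedding is a join.* Take a drawing of the given embedding. Keep only one path between the poles of each $H_i$, and regard it as $e_i$. This gives an embedding $\Pi_0$ of $G_0$. Keeping instead $H_i$ and one such path in the opposite side gives an embedding $\Pi_i$ of $G_i$. The paths exist by (1).

By Lemma 1, the edges of $H_i$ form an interval around each pole. The embedding $\Pi_0$ records the cyclic order of these intervals and the remaining edges. The embedding $\Pi_i$ records the order within the intervals of $H_i$ and at its other vertices. So the rotation system $\rho$ built from $\Pi_0,\dots,\Pi_k$ is the given embedding. ■

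**Lemma 3** *Let $\Pi$ be the join of embeddings $\Pi_i\subseteq X_i$. Then $\Pi\subseteq X$, and $\chi_\Pi$ is the unique nonnegative vector $x\in\mathbb R^X$ with $x^i=\chi_{\Pi_i}$ for all $i$.*

**Proof:** The definitions give $\Pi\subseteq X$. The vector $\chi_\Pi$ satisfies the equations by the definition of the join and the second assertion of Lemma 2.

Let $x\ge0$ satisfy the equations, and let $c\in X$. If $c\notin\Pi$, some projection $d=\pi_i(c)$ is not in $\Pi_i$, so

$$0\le x_c\le x^i_d=0 .$$

If $c\in\Pi$, take any projection $d=\pi_i(c)$. By Lemma 2, all other cycles with this projection lie outside $\Pi$. Their variables vanish, so $x_c=x^i_d=1$. ■

**Proof of Theorem 1:** An embedding is determined by its faces, and every solution of the full program solves the reduced one. It therefore suffices to prove three statements.

1. $X$ is the set of cycles that are a face of some embedding.
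2. The incidence vector of every embedding satisfies the full program.
3. Every solution of the reduced program is the incidence vector of an embedding.

We use induction on the number of inner nodes. For one inner node, the statements hold by Section 3.3, because the convex hull of a set of $0/1$ vectors contains no further integer points. Now assume them for the split graphs $G_0,\dots,G_k$.

1. Every embedding is a join, so it is contained in $X$ by Lemma 3. Conversely, let $c\in X$. Choose an embedding $\Pi_i$ containing $\pi_i(c)$ whenever this projection is defined, and choose the other $\Pi_i$ arbitrarily. Their join is an embedding that contains $c$.

2. Write the embedding $\Pi$ as the join of $\Pi_0,\dots,\Pi_k$, and let $x=\chi_\Pi$. By Lemma 3, $x^i=\chi_{\Pi_i}$. This vector satisfies the program for $G_i$ and has entries at most one. For $i=0$, its entries sum to $|\Pi_0|=m_0-n_0+2$. These are the three families of constraints.

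3. Let $x$ solve the reduced program. Each $x^i$ is a nonnegative integer vector that solves the reduced program for $G_i$, so $x^i=\chi_{\Pi_i}$ for some embedding $\Pi_i$. The join $\Pi$ of these embeddings is an embedding by Lemma 2, and $x=\chi_\Pi$ by Lemma 3. ■

The base case does not use the shape of the tree. The proof therefore also applies if the convex hull is taken as soon as only one P- or R-node remains, as is done in the inductions of [6].
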